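# Root-n Inference under Multiple Versions of Treatment: A Nonparametric Mixture-of-Experts Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A recorded treatment often conceals several unrecorded versions. Yoshikawa and Kawano (2026) proved that causal contrasts between such versions can be estimated consistently when their number is known and four parametric models are correct: those for treatment assignment, version assignment, outcome means and outcome errors. We remove all four models and strengthen consistency to root-$n$ asymptotic normality, with a consistent variance estimator. Both assignment probabilities may be arbitrary measurable functions bounded away from zero. The number of versions and their error laws are unknown. The means are only Hölder smooth, of order greater than half the covariate dimension, and the versions must satisfy two distinguishability conditions. A lower bound shows that this smoothness threshold cannot be lowered, even if the versions are observed.

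## 1 Introduction

Potential outcomes are usually defined on the understanding that each treatment is delivered in only one way (Rubin, 1980). When it is delivered in several ways, a comparison of treatments averages over their versions and may hide differences among them (VanderWeele and Hernán, 2013).

Yoshikawa and Kawano (2026) represented unrecorded versions by the components of a mixture-of-experts (MoE) model (Jacobs et al., 1991). Their Theorem 1 shows that a plug-in inverse probability weighted estimator is consistent. It requires logistic treatment probabilities, logistic gates, linear means, Gaussian errors and a known number of versions, and it gives no rate or limiting distribution. The authors leave robustness to misspecification, non-Gaussian experts and selection of the number of versions for future work.

The literature on mixture regression relaxes some of these requirements. Huang and Yao (2012) and Huang et al. (2013) allow smooth gates or means and keep Gaussian errors. Hunter and Young (2012) and Ma et al. (2021) allow unknown errors and keep constant gates and linear means. Ma et al. prove root-$n$ normality when the error densities are rescalings of one smooth density. Liubashenko and Maiboroda (2015) allow varying mixing probabilities that are known. Oh et al. (2026) prove consistency for logistic gates, linear means and Gaussian scale-mixture errors.

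Closest to our model is the work of Kitamura and Laage (2018). They identify nonparametric mixtures from non-parallel shifts of the components, include a model with covariate-dependent weights, and construct an estimator with a polynomial rate. Butucea et al. (2017) obtain pointwise nonparametric rates for smooth weights and symmetric errors. To our knowledge, no earlier result gives root-$n$ inference when the gates, means and error laws are all nonparametric.

This paper makes two contributions. First, we construct a root-$n$ asymptotically normal estimator in that setting, with no smoothness of the gates, the propensity score or the covariate density (Theorem 2). Second, we show that its smoothness threshold for the means is sharp (Theorem 3). Theorem 2 concerns bounded covariates and non-parallel means. We therefore also treat the Gaussian linear experts of Yoshikawa and Kawano without these restrictions, again with arbitrary assignment probabilities (Theorem 4).

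Several ideas are borrowed. The use of non-parallel shifts is due to Kitamura and Laage. We eliminate the gates by a projection, as in functional differencing (Bonhomme, 2012). The final estimator is of augmented inverse probability weighted form (Robins et al., 1994) and is cross-fitted (Chernozhukov et al., 2018). Its weights draw on undersmoothing with repeated sample splitting (Newey and Robins, 2018) and on higher-order corrections for an estimated Gram matrix (Liu et al., 2017).

Section 2 defines the estimands. Section 3 gives the model, the estimator and the theorems, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Preliminaries

We observe $n$ independent copies $O_i$ of $O=(Y,X,T)$. Here $Y$ is real, $X\in\mathbb R^p$, and $T$ takes finitely many values. A unit with $T=t$ receives an unobserved version $V\in\{0,\dots,M^{(t)}-1\}$. Write
$$
e_t(x)=\Pr(T=t\mid X=x),\qquad \pi_{t,v}(x)=\Pr(V=v\mid T=t,X=x).
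$$

**Assumption 1 (Consistency and weak exchangeability).** Each potential outcome $Y^{(t,v)}$ is integrable, equals $Y$ when $(T,V)=(t,v)$, and is independent of $\mathbf 1\{T=t,V=v\}$ given $X$.

Yoshikawa and Kawano (2026, Section 3.2) derive these properties from their causal-alignment condition, which ties mixture components to actual implementations of a treatment. We adopt that interpretation.

**Assumption 2 (Overlap).** The covariate has a density $f\le L$ on $[0,1]^p$, and $w_{t,v}:=f\,e_t\,\pi_{t,v}\ge 1/L$ almost everywhere on this cube.

Let $\mu_{t,v}(x)=\mathbb E[Y\mid T=t,V=v,X=x]$. Conditioning on $X$ expresses the mean potential outcomes and the pairwise average causal effects as
$$
\psi_{t,v}:=\mathbb E[Y^{(t,v)}]=\mathbb E[\mu_{t,v}(X)],\qquad
\Delta_{(t,v),(t',v')}:=\psi_{t',v'}-\psi_{t,v}.
$$

Treatments are handled separately. From now on we usually suppress $t$, and we put $D=\mathbf 1\{T=t\}$. Integrals without a stated measure are Lebesgue integrals over the cube. The Hölder norm $\|g\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder constants, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones.

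## 3 Proposed Method

### 3.1 Modeling Latent Versions via Nonparametric Experts

**Assumption 3 (Location experts).** Given $T=t$, $V=v$ and $X$, the error $Y-\mu_v(X)$ has a centered law $F_v$ that does not depend on $X$. Moreover, $\|\mu_v\|_{C^\beta}\le L$ and $\int y^{2K}dF_v(y)\le L$.

The constants $\beta>0$ and $L$ and the integer $K\ge1$ are known. The laws $F_v$ may differ across versions and need not have densities. Let $\phi_v$ be the characteristic function of $F_v$.

**Assumption 4 (Distinguishable versions).**

(i) There is a set $\mathcal X_0\subset[0,1]^p$ of positive measure on which every level set of $\mu_u-\mu_v$ is null, for all $u\ne v$.

(ii) For every $x\in[0,1]^p$, the $2M$ functions $s\mapsto\phi_v(s)e^{is\mu_v(x)}$ and $s\mapsto is\,\phi_v(s)e^{is\mu_v(x)}$ are linearly independent over $\mathbb R$.

Neither condition can simply be deleted. If two means are parallel and the gates are constant, moving a little of one component into the other can change a contrast without changing the law of $O$. If $\beta\le1$, two crossing means with a common error law can be replaced by their minimum and maximum. Condition (ii) is a first-order identifiability condition, and it holds generically.

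**Proposition 1.** Fix continuous means. Assumption 4(ii) holds in each of the following cases:

(a) the errors have a common law, and the $\mu_v(x)$ are distinct at each $x$;

(b) $F_v=\mathcal N(0,\sigma_v^2)$, and the pairs $(\mu_v(x),\sigma_v)$ are distinct at each $x$.

Whatever the means, it holds on a weakly open and dense set of centered error laws $(F_v)_v$.

The proof is in Appendix A.

### 3.2 Surrogates for the Unobserved Indicators

Posterior probabilities of the versions depend on the gates. We replace them by quantities that do not.

Fix $h_1,h_2\in(0,1)$. For $j\ge1$, let
$$
\mathcal S_j=\{h_1k2^{-j}:k=1,\dots,4^j(3M)!\}.
$$
These sets increase. Their union $\mathcal S$ is dense in $(0,\infty)$ and does not depend on $M$. Let $\tau(y)$ be the vector with polynomial coordinates $y^k/k!$, $0\le k\le K$, and trigonometric coordinates $\cos sy$ and $\sin sy$, $s\in\mathcal S_j$. Then $\tau'=\Omega\tau$ for a constant matrix $\Omega$, so $\tau(y+b)=e^{b\Omega}\tau(y)$.

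Put $z_v=\int\tau\,dF_v$, and form the matrix with $2M$ columns
$$
A(x)=\Big[\big(e^{\mu_v(x)\Omega}z_v\big)_v,\ \big(e^{\mu_v(x)\Omega}\Omega z_v\big)_v\Big].
$$
Let $A_0$ be $A$ with its polynomial rows set to zero. Let $\lambda_j$ be the minimum of the following numbers:

- the least singular values of $A_0(x)$, for $x\in[0,1]^p$;
- the moduli $|\phi_v(s)|$, for all $v$ and the $(3M)!$ smallest $s\in\mathcal S_j$.

Lemma 1 in Appendix A gives $\liminf_j\lambda_j>0$. We use the first $j$ with $\lambda_j>h_2/j$, and define
$$
H=(A_0^\top A_0)^{-1}A_0^\top,\qquad N=I-AH,
$$
$$
\binom{U}{R}=D\,H(X)\tau(Y),\qquad \rho=D\,N(X)\tau(Y). \tag{3.1}
$$
The vectors $U,R\in\mathbb R^M$ are bounded, because they involve only trigonometric coordinates. Denote by $\ell_v$ the row of $H$ that produces $R_v$.

Since $HA=I$ and $NA=0$,
$$
\mathbb E[U_v\mid X,T,V]=\mathbf 1\{T=t,V=v\},\qquad \mathbb E[R\mid X]=0,\qquad \mathbb E[\rho\mid X]=0. \tag{3.2}
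$$
Thus $U_v$ is an unbiased surrogate for the missing indicator. When estimates are substituted in (3.1), $R_v$ acts as a residual for $\mu_v$. To first order, $\rho$ responds only to errors in $z$.

### 3.3 Estimation via Sample Splitting

Let $\Theta_m$ be the set of lists $\vartheta'=(w'_u,\mu'_u,F'_u)_{u<m}$ in which $0\le w'_u\le L$ is measurable, $\|\mu'_u\|_{C^\beta}\le L$, and $F'_u$ is centered with $2K$th moment at most $L$. We use weak $L^2$ convergence for $w'_u$, uniform convergence for $\mu'_u$, and weak convergence for $F'_u$. This makes $\Theta_m$ compact and metrizable. The true list is $\vartheta\in\Theta_M$.

Enumerate the functions $y^k/k!$ ($k\le K$), $\cos sy$ and $\sin sy$ ($s\in\mathcal S$) as $\tau_1,\tau_2,\dots$, and put
$$
q_l(x;\vartheta')=\sum_u w'_u(x)\int\tau_l(\mu'_u(x)+y)\,dF'_u(y).
$$

Fix $\alpha>p/2$, with $\alpha<\beta$ whenever $\beta>p/2$. Put $\gamma=p/(2\alpha)<1$, and fix an integer $r>1/(1-\gamma)$. Divide the sample into two halves. Divide the first half into $r+3$ folds of nearly equal size, with sample averages $\mathbb P_{\rm pil},\mathbb P_0,\dots,\mathbb P_{r+1}$.

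**Algorithm 1 (Estimation of the mean potential outcomes).**

*Step 1: minimum distance pilot.* Define
$$
Q_n(\vartheta')=\sum_{l\ge1}2^{-l}\sup_{\|g\|_{C^\alpha}\le1}\Big|\mathbb P_{\rm pil}[Dg(X)\tau_l(Y)]-\int g\,q_l(\cdot\,;\vartheta')\Big|.
$$
Let $\widehat M$ be the first $m$ with $\inf_{\Theta_m}Q_n\le n^{-1/4}$. Choose $\tilde\vartheta\in\Theta_{\widehat M}$ measurably, with $Q_n(\tilde\vartheta)$ within $1/n$ of the infimum.

*Step 2: surrogates.* Carry out Section 3.2, including the choice of $j$, with $\tilde\vartheta$ in place of $\vartheta$. Mark the resulting quantities with a tilde.

*Step 3: weights.* Partition the cube into $J=\lceil n^{\gamma/p}\rceil^p$ congruent cubes. Let $B(x)$ be a Lebesgue-orthonormal basis of the piecewise polynomials of degree at most $\lceil\beta\rceil-1$, with each element supported on one cell. For each $v$, put $\widehat\Gamma=\mathbb P_0[\tilde U_vBB^\top]$ and $a_0=0$, and compute
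$$
a_k=a_{k-1}+\widehat\Gamma^{-1}\mathbb P_k\big[B\,(1-\tilde U_vB^\top a_{k-1})\big],\qquad k=1,\dots,r. \tag{3.3}
$$
Set $\widehat g_v=B^\top a_r$.

*Step 4: correction for the error laws.* Let $\mathcal Z$ be the space of lists $\eta=(\eta_u)_u$ of the same shape as $z$ whose coordinates corresponding to $1$ and $y$ vanish. Let $W(x)=(x^{\mathbf k}/\sqrt{\mathbf k!})_{\mathbf k}\in\ell^2$, where $\mathbf k$ runs over all multi-indices. Define linear maps on $\mathcal Z$ by
$$
\widehat G\eta=\sum_u\tilde U_u\,e^{\tilde\mu_u(X)\Omega}\eta_u,\qquad
\widehat S=\mathbb P_{r+1}[W\otimes\tilde N\widehat G],\qquad
\widehat c_v=\mathbb P_{r+1}[\widehat g_v\tilde\ell_v\widehat G].
$$
Let $\widehat S^\dagger$ be the Moore–Penrose inverse of $\widehat S$ after singular values below $n^{-1/8}$ have been set to zero.

*Step 5: evaluation.* On the second half, evaluate
$$
\widehat\Phi_v=\tilde\mu_v(X)+\widehat g_v(X)\tilde R_v-\widehat c_v\widehat S^\dagger\{W(X)\otimes\tilde\rho\}. \tag{3.4}
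$$
Exchange the halves and repeat, matching the labels of the two pilots by the uniform distance between their means. Let $\widehat\psi_v$ be the average of the $n$ scores, and estimate each contrast by the corresponding difference.

If a step is undefined, the algorithm returns zero. Under the conditions of Theorem 2, this has probability tending to zero.

### 3.4 Identifiability and Asymptotic Properties

Labels of latent versions are arbitrary. Every statement about estimators is understood after matching their labels to the true ones.

**Proposition 2 (Identifiability).** Suppose that Assumptions 2–4 hold. Let $m\le M$ and $\vartheta'\in\Theta_m$. If $q_l(\cdot\,;\vartheta')=q_l(\cdot\,;\vartheta)$ almost everywhere for all $l$, then $m=M$ and $\vartheta'$ is a permutation of $\vartheta$.

The proof is in Appendix B.

We say that a sequence of models *converges* to the given model if its members satisfy Assumptions 1–3 with the same $\beta,K,L,M$, and $\vartheta_n\to\vartheta$ in $\Theta_M$. This allows gates that oscillate ever more rapidly with a fixed amplitude.

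**Theorem 1 (Consistency).** Suppose that Assumptions 1–4 hold, with any $\beta>0$. Then
$$
\Pr(\widehat M=M)\to1,\qquad \tilde\vartheta\xrightarrow{p}\vartheta,\qquad \frac1n\sum_{i=1}^n\tilde\mu_v(X_i)\xrightarrow{p}\psi_v .
$$
The first two conclusions also hold along every sequence of models converging to the given one.

The proof is in Appendix C. The next theorem is our main result.

**Theorem 2 (Asymptotic normality).** Suppose that, for each treatment under comparison,

1. Assumptions 1–4 hold with $\beta>p/2$;
2. either the gates $\pi_0,\dots,\pi_{M-1}$ are linearly independent in $L^2$, or $K\ge M!$.

Then the following hold for Lebesgue-almost every $(h_1,h_2)$.

(a) There are square-integrable functions $\Phi_{t,v}$ with mean $\psi_{t,v}$ such that
$$
\widehat\psi_{t,v}=\frac1n\sum_{i=1}^n\Phi_{t,v}(O_i)+o_p(n^{-1/2}).
$$
Consequently, with $\sigma^2=\operatorname{Var}(\Phi_{t',v'}-\Phi_{t,v})$,
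$$
\sqrt n\,\big(\widehat\Delta_{(t,v),(t',v')}-\Delta_{(t,v),(t',v')}\big)\xrightarrow{d}\mathcal N(0,\sigma^2).
$$

(b) The sample variance of $\widehat\Phi_{t',v'}-\widehat\Phi_{t,v}$ converges in probability to $\sigma^2$. Moreover, $\sigma^2\ge\operatorname{Var}\{\mu_{t',v'}(X)-\mu_{t,v}(X)\}$, which is positive for two different versions of one treatment.

(c) If the gates of treatment $t$ are linearly independent, the error of $\widehat\psi_{t,v}$ is $O_p(n^{-1/2})$ along every sequence of models converging to the given one.

The proof is in Appendix D. Drawing $(h_1,h_2)$ once from the uniform distribution meets the almost-everywhere condition with probability one. Parts (a) and (b) justify Wald intervals whenever $\sigma^2>0$. With linearly independent gates one may take $K=1$, so the errors need only finite variances.

**Theorem 3 (Sharpness of the smoothness threshold).** Let $0<\beta<p/2$ and $M\ge2$. Take any model that satisfies Assumptions 1–4 with $L/2$ in place of $L$ and has a nondegenerate Gaussian $F_0$. There is $c>0$ with the following property. For every sequence of estimators $\widehat\Delta$ of $\psi_1-\psi_0$, there is a sequence of models converging to the given one and satisfying Assumptions 1–4 such that
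$$
\liminf_{n\to\infty}\ \Pr\nolimits_n\Big(|\widehat\Delta-\Delta_n|\ge c\,n^{-2\beta/(2\beta+p)}\Big)\ge\frac14,
$$
where $\Delta_n$ is the contrast in the $n$th model. These models differ only in $\mu_0,\pi_0,\pi_1$, and the bound holds even if the versions are observed.

The proof is in Appendix E. Since $2\beta/(2\beta+p)<1/2$, no estimator has property (c) below the threshold. The exponent is that of Robins et al. (2009) for missing outcomes as the smoothness of the propensity score tends to zero, and our construction adapts theirs.

Finally, we return to Gaussian linear experts. Their means may now be parallel or cross, and the covariates may be unbounded.

**Theorem 4 (Gaussian linear experts).** Suppose that

1. Assumption 1 holds, $M$ is known, and $e_t(X)\pi_v(X)>0$ almost surely for all $v$;
2. the experts are $\mathcal N((1,x^\top)b_v,\sigma_v^2)$, with $\sigma_v>0$ and distinct parameters $(b_v,\sigma_v)$;
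3. $\mathbb E|X|^2<\infty$, and $X$ is not concentrated on finitely many affine hyperplanes.

Then the estimators of $\psi_v$ defined in Appendix F are asymptotically linear, and hence jointly root-$n$ asymptotically normal. They use no model for $e_t$ or $\pi_v$ and no compact parameter space.

## 4 Discussion and Extensions

Unobserved versions permit root-$n$ inference above the same smoothness threshold as observed ones. The results also bear on the double robustness question of Yoshikawa and Kawano. Both assignment models can be discarded, but correct assignment models cannot replace all structure on the outcome. Indeed, substituting the observed mixture for every expert preserves $e_t$, the gates and the law of $O$, while making every within-treatment contrast zero.

Some limitations remain. The error law of a version must not vary with the covariates. The boundary case $\beta=p/2$ is not settled, and we claim neither semiparametric efficiency nor optimality of the condition $K\ge M!$. The pilot requires global optimization over function classes, and the frequency grids are large. Our results concern statistical attainability, and we have not studied numerical performance.

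## Appendix A. Proof of Proposition 1

**Lemma 1.** Assumption 4(ii) holds if and only if, for some $j$, the matrix $A_0(x)$ has full column rank at every $x$. In that case $\liminf_j\lambda_j>0$.

*Proof.* A null vector of $A_0(x)$ gives a real combination of the functions in 4(ii) that vanishes on $\mathcal S_j$, and conversely. The null spaces decrease with $j$. By continuity and conjugate symmetry in $s$, their intersection is trivial exactly when 4(ii) holds at $x$. The sets of $x$ with full rank are open and increase with $j$, so compactness gives the equivalence.

For the last claim, the least singular value is nondecreasing in $j$, and $\phi_v(s)\to1$ as $s\to0$. ∎

In case (a), divide a linear relation by the common characteristic function near zero. The remaining functions $s^ke^{is\mu_v(x)}$, $k=0,1$, are linearly independent.

In case (b), a relation extends to complex $s$. Put $s=-iy$ and let $y\to\infty$. Among the terms with nonzero coefficients, the one with the lexicographically largest $(\sigma_v,\mu_v(x))$ dominates, which is impossible. This argument shows more generally that distinct Gaussian characteristic functions are linearly independent over the polynomials.

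Openness follows from Lemma 1. For density, approximate the $F_v$ by centered, compactly supported laws, and convolve these with centered Gaussians of distinct small variances. A compactly supported law has a moment generating function between $e^{-C|y|}$ and $e^{C|y|}$. Hence the term with the largest Gaussian variance again dominates any relation. ∎

## Appendix B. Proof of Proposition 2

**Lemma 2.** Let $E\subset[0,1]^p$ have positive measure. Let $\nu_1,\dots,\nu_k$ be real measurable functions whose pairwise differences have only null level sets in $E$. Let $\mathcal C_1,\dots,\mathcal C_k$ be finite-dimensional complex spaces of measurable functions on $E$, modulo null sets, with total dimension $d$. Call a real number $s$ *regular* if
$$
\sum_l c_l\,e^{is\nu_l}=0\ \text{ a.e. on }E,\quad c_l\in\mathcal C_l,
$$
forces every $c_l=0$. Then:

(a) all but countably many $s$ are regular;

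(b) for every $h>0$, one of $h,2h,\dots,d!\,h$ is regular;

(c) suppose that each $\mathcal C_l$ is spanned by one nonzero function $w_l$, and that polynomials $P_l$ satisfy $\sum_lw_l(x)P_l(s)e^{s\nu_l(x)}=O(s^{k!+1})$ as $s\to0$, for almost every $x\in E$. Then every $P_l(s)=O(s^2)$.

*Proof.* Concatenate bases of the spaces into a list $f_1,\dots,f_d$, with $f_a$ taken from $\mathcal C_{l(a)}$. Draw $x_1,\dots,x_d$ independently and uniformly from $E$, and put
$$
\mathcal D(s)=\det\big[f_a(x_b)e^{is\nu_{l(a)}(x_b)}\big]_{a,b}.
$$
This is a sum of at most $d!$ exponentials in $s$.

The permutations that preserve $l(\cdot)$ share one frequency. Their combined coefficient is a product of block determinants. It is nonzero with positive probability, because each basis is linearly independent and the blocks use independent points.

For any other permutation, the difference from this frequency is a sum of independent variables, at least one of which is atomless. For fixed $h$, the difference is therefore almost surely outside $(2\pi/h)\mathbb Z$.

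Consequently, on an event of positive probability, $\mathcal D(mh)=\sum_a\kappa_a\omega_a^m$ for integers $m$, with at most $d!$ distinct nonzero $\omega_a$ and coefficients not all zero. By the Vandermonde determinant, $\mathcal D(mh)\ne0$ for some $1\le m\le d!$. At a nonregular $s$, however, $\mathcal D(s)=0$ almost surely. This proves (b).

If the nonregular numbers had a finite accumulation point, the entire function $\mathcal D$ would almost surely vanish identically. This proves (a).

For (c), choose points $x_b$ at which the hypothesis holds and $\mathcal D\not\equiv0$. By the Vandermonde determinant again, $\mathcal D$ vanishes at zero to order at most $k!-1$. Cramer's rule gives $\mathcal D(-is)P_l(s)=O(s^{k!+1})$, and the claim follows. ∎

We now prove the proposition. Since $\mathcal S$ is dense, for almost every $x$ and all $s$,
$$
\sum_vw_v(x)\phi_v(s)e^{is\mu_v(x)}=\sum_uw'_u(x)\phi'_u(s)e^{is\mu'_u(x)}. \tag{B.1}
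$$
Start with $E=\mathcal X_0$ and examine each pair among the $M+m$ means in turn. Whenever their difference has a level set of positive measure in $E$, restrict $E$ to it. At the end, every difference is either constant on $E$ or has only null level sets there.

Group together the means whose differences are constant. Each group contains at most one true mean. Apply Lemma 2(a), attaching to each group the span of its weights. By continuity in $s$, (B.1) holds separately within each group, almost everywhere on $E$.

Since $w_v>0$, every group containing a true mean also contains a candidate mean. Hence $m=M$, and each such group contains exactly one candidate, which we label $v$. Taking $s=0$ equates the weights. As both error laws are centered, we obtain $F'_v=F_v$ and $\mu'_v=\mu_v$ almost everywhere on $E$.

Let $\delta=\mu-\mu'$. Its zero set is closed and nonempty, and we show that it is open. Near one of its points, the matrix $A'$ built from $(\mu',F)$ has a bounded left inverse, by Lemma 1. Equality of the mixtures and Taylor's formula give
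$$
A'\binom{w'}{0}=A'\binom{w}{w\delta}+O(|\delta|^2)\quad\text{a.e.},
$$
where $w\delta=(w_v\delta_v)_v$. Since $w_v\ge1/L$, it follows that $|\delta|\le C|\delta|^2$ almost everywhere nearby. By continuity, $\delta$ vanishes on a neighborhood.

The cube is connected, so $\mu'=\mu$. Assumption 4(ii) then gives $w'=w$. ∎

## Appendix C. Proof of Theorem 1

For a bounded function $h$, put $\|h\|_*=\sup_{\|g\|_{C^\alpha}\le1}|\int gh|$. This is a norm, which we extend coordinatewise to vectors and matrices. It satisfies
$$
\|h\|_*\le\|h\|_1,\qquad \|gh\|_*\le C\|g\|_{C^\alpha}\|h\|_*. \tag{C.1}
$$
The Hölder unit ball is compact in $L^2$, so weak $L^2$ convergence implies convergence in $\|\cdot\|_*$. Moments of order at most $K$ are continuous on $\Theta_m$, by uniform integrability. Therefore
$$
Q(\vartheta',\vartheta)=\sum_l2^{-l}\|q_l(\cdot\,;\vartheta')-q_l(\cdot\,;\vartheta)\|_*
$$
is jointly continuous.

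The Hölder unit ball has sup-norm metric entropy $O(\epsilon^{-p/\alpha})$. Since $\alpha>p/2$, the bracketing maximal inequality gives, for a sample average $\mathbb P$ over a fixed fraction of the data and any square-integrable $Z$,
$$
\mathbb E\sup_{\|g\|_{C^\alpha}\le1}\big|(\mathbb P-\mathbb E)[g(X)Z]\big|\le Cn^{-1/2}(\mathbb EZ^2)^{1/2}.
$$
For these two facts see van der Vaart and Wellner (1996, Theorems 2.7.1 and 2.14.2).

Let $\vartheta_n\to\vartheta$ be the true lists, possibly a constant sequence. Taking $Z=D\tau_l(Y)$ gives $Q_n(\vartheta_n)=O_p(n^{-1/2})$. Hence $\widehat M\le M$ with probability tending to one. The triangle inequality gives
$$
Q(\vartheta',\vartheta_n)\le Q_n(\vartheta')+Q_n(\vartheta_n).
$$
By Proposition 2 and compactness, $Q(\cdot,\vartheta)$ is bounded away from zero on $\Theta_m$ for $m<M$. Thus $\Pr(\widehat M=M)\to1$, and
$$
Q(\tilde\vartheta,\vartheta_n)=O_p(n^{-1/2}). \tag{C.2}
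$$
On $\Theta_M$, the function $Q(\cdot,\vartheta)$ is bounded away from zero outside any neighborhood of the permutations of $\vartheta$. So $\tilde\vartheta\to_p\vartheta$. The last conclusion follows from uniform convergence of $\tilde\mu_v$ and the law of large numbers. ∎

## Appendix D. Proof of Theorem 2

Choose $h_1$ so that every $s\in\mathcal S$ is regular in Lemma 2, with $E=\mathcal X_0$, $\nu_v=\mu_v$ and $\mathcal C_v=\operatorname{span}(w_v)$. Then choose $h_2\notin\{j\lambda_j:j\ge1\}$. Each choice excludes only countably many values.

Each $\lambda_j$ is continuous in $\vartheta$. By Theorem 1, the pilot therefore selects the true $M$ and the same $j$ as Section 3.2, with probability tending to one. We work on this event. On it, $\tilde H$ and $\tilde N$ are smooth functions of $(\tilde\mu(x),\tilde z)$, evaluated in a fixed compact set. They are thus bounded in $C^\alpha$, and they converge uniformly in probability to $H$ and $N$.

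Below, $\mathbb E$ integrates over a new observation with all estimates held fixed. For $\eta\in\mathcal Z$, define
$$
G(x)\eta=\sum_vw_v(x)e^{\mu_v(x)\Omega}\eta_v,\qquad
\mathcal Z_0=\{\eta\in\mathcal Z:G\eta=0\text{ a.e.}\}.
$$
The moment condition on $\rho$ need not determine all of $z$. The first lemma shows that the undetermined directions do not affect the mixture.

**Lemma 3.** If $\eta\in\mathcal Z$ and $NG\eta=0$ almost everywhere, then $\eta\in\mathcal Z_0$. If the gates are linearly independent, then $\eta=0$.

*Proof.* We have $G\eta=AHG\eta$. So there are real measurable functions $a_v,b_v$ with
$$
\sum_vw_ve^{\mu_v\Omega}(\eta_v-a_vz_v-b_v\Omega z_v)=0\quad\text{a.e.} \tag{D.1}
$$
Combine the cosine and sine coordinates of $\eta_v$ at frequency $s$ into a complex number $\eta_v[s]$. Then, for $s\in\mathcal S_j$,
$$
\sum_vw_ve^{is\mu_v}\big\{\eta_v[s]-(a_v+isb_v)\phi_v(s)\big\}=0. \tag{D.2}
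$$

Apply Lemma 2(b) on $\mathcal X_0$ with $\mathcal C_v=\operatorname{span}(w_v,w_va_v,w_vb_v)$. At one of the first $(3M)!$ frequencies, every expression in braces vanishes almost everywhere on $\mathcal X_0$. At that frequency $\phi_v(s)\ne0$, because $\lambda_j>0$. Hence $a_v$ and $b_v$ equal constants $a_v^0$ and $b_v^0$ almost everywhere on $\mathcal X_0$.

Our choice of $h_1$ now gives $\eta_v[s]=(a_v^0+isb_v^0)\phi_v(s)$ for every $s\in\mathcal S_j$. Substitute this in (D.2). Since $A_0$ has full column rank, $a_v=a_v^0$ and $b_v=b_v^0$ almost everywhere on the whole cube.

Next, identify the polynomial coordinates $(c_0,\dots,c_K)$ of a vector with $\sum_kc_ks^k$ modulo $s^{K+1}$. Then $\Omega$ is multiplication by $s$, while $z_v=1+O(s^2)$ and $\eta_v=O(s^2)$. Equation (D.1) becomes
$$
\sum_vw_vP_v(s)e^{s\mu_v}=O(s^{K+1}),\qquad
P_v=\eta_v-(a_v^0+b_v^0s)z_v=-a_v^0-b_v^0s+O(s^2).
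$$
If $K\ge M!$, Lemma 2(c) gives $P_v=O(s^2)$. If the gates are linearly independent, so are the $w_v$, and comparison of successive powers of $s$ gives $P_v=O(s^{K+1})$.

In both cases $a_v^0=b_v^0=0$, so $G\eta=0$ by (D.1). In the second case, all coordinates of $\eta$ vanish. ∎

Put $\delta=\mu-\tilde\mu$. Since both $F_v$ and $\tilde F_v$ are centered probability laws, $z-\tilde z\in\mathcal Z$. Let $\zeta$ be its projection onto the orthogonal complement $\mathcal Z_0^\perp$ of $\mathcal Z_0$ in $\mathcal Z$.

**Lemma 4.** We have $\|\delta\|_2^2=o_p(n^{-1/2})$ and $|\zeta|=O_p(n^{-1/2})$.

*Proof.* Let $q=\sum_vw_ve^{\mu_v\Omega}z_v$, and let $\tilde q$ be its pilot counterpart. Since $G(z-\tilde z)=G\zeta$, Taylor's formula gives, uniformly in $x$,
$$
q=\tilde A\binom{w}{w\delta}+G\zeta+O(|\delta|^2),\qquad \tilde q=\tilde A\binom{\tilde w}{0}. \tag{D.3}
$$
By (C.2), $\|q-\tilde q\|_*=O_p(n^{-1/2})$.

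Multiply $q-\tilde q$ by $\tilde N$, which annihilates $\tilde A$. By (C.1),
$$
\|\tilde NG\zeta\|_*\le O_p(n^{-1/2})+C\|\delta\|_2^2.
$$
By Lemma 3, $\eta\mapsto\|NG\eta\|_*$ is a norm on the finite-dimensional space $\mathcal Z_0^\perp$. Since $\tilde N\to_pN$ uniformly,
$$
|\zeta|\le O_p(n^{-1/2})+C\|\delta\|_2^2. \tag{D.4}
$$

Now multiply $q-\tilde q$ by $\delta_v\tilde\ell_v$ and integrate. This gives
$$
\int w_v\delta_v^2\le O_p(n^{-1/2})\|\delta\|_{C^\alpha}+C\|\delta\|_\infty\big(|\zeta|+\|\delta\|_2^2\big).
$$
Balls of $C^\beta$ are compact in $C^\alpha$, so uniform consistency implies $\|\delta\|_{C^\alpha}=o_p(1)$. Sum over $v$, use $w_v\ge1/L$, and insert (D.4). We obtain
$$
\|\delta\|_2^2\le o_p(n^{-1/2})+o_p(1)\|\delta\|_2^2,
$$
which proves both claims. ∎

Since $q=f\,\mathbb E[D\tau(Y)\mid X]$, equation (D.3) also yields
$$
\begin{aligned}
\bar w_v:=f\,\mathbb E[\tilde U_v\mid X]&=w_v+O(|\zeta|+|\delta|^2),\\
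f\,\mathbb E[\tilde R_v\mid X]&=\bar w_v\delta_v+\tilde\ell_vG\zeta+O(|\delta|^2+|\zeta|^2),\\
f\,\mathbb E[\tilde\rho\mid X]&=\tilde NG\zeta+O(|\delta|^2).
\end{aligned} \tag{D.5}
$$
The weights $\widehat g_v$ may converge arbitrarily slowly. Nevertheless, they remove the bias caused by $\delta_v$.

**Lemma 5.** We have $\|\widehat g_v\|_\infty=O_p(1)$, $\|\widehat g_v-f/w_v\|_2=o_p(1)$, and
$$
\int(\widehat g_v\bar w_v-f)\,\delta_v=o_p(n^{-1/2}).
$$

*Proof.* Condition on the pilot. With probability tending to one, $|\tilde U_v|\le C$ and $1/(2L)\le\bar w_v\le2L$. Put
$$
\Gamma=\int BB^\top\bar w_v,\qquad a^*=\Gamma^{-1}\int Bf,\qquad \epsilon_n=\sqrt{J\log n/n}.
$$
The matrix $\Gamma$ is block diagonal, with blocks of fixed size and eigenvalues in $[1/(2L),2L]$.

Write $|a|_\circ=\sqrt J\max_i|a_i|$. Since $|B(x)|^2\le CJ$, we have $\|B^\top a\|_\infty\le C|a|_\circ$. Both $|a^*|_\circ$ and the Euclidean norm $|a^*|$ are bounded.

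The matrix $\widehat\Gamma$ has the same blocks as $\Gamma$. Each of its $O(J)$ nonzero entries averages variables whose size and variance are $O(J)$. Bernstein's inequality and a union bound give $\|\widehat\Gamma-\Gamma\|=O_p(\epsilon_n)$. Hence $\Lambda=I-\widehat\Gamma^{-1}\Gamma$ has operator norm $O_p(\epsilon_n)$, both for $|\cdot|$ and for $|\cdot|_\circ$.

The recursion (3.3) reads
$$
a_k-a^*=\Lambda(a_{k-1}-a^*)+\widehat\Gamma^{-1}\xi_k,\qquad
\xi_k=(\mathbb P_k-\mathbb E)\big[B(1-\tilde U_vB^\top a_{k-1})\big]. \tag{D.6}
$$
Condition on the earlier folds, and suppose that $|a_{k-1}|_\circ$ is bounded. Each entry of $\xi_k$ then averages centered variables of size $O(\sqrt J)$ and variance $O(1)$. Bernstein's inequality gives $|\xi_k|_\circ=O_p(\epsilon_n)$. By induction, $|a_k-a^*|_\circ=O_p(\epsilon_n)$ for $1\le k\le r$. This proves the first claim.

The function $B^\top a^*$ is the $L^2(\bar w_v)$ projection of $f/\bar w_v$ onto the piecewise polynomials. Also $f/\bar w_v\to_pf/w_v$ uniformly, and step functions on shrinking grids approximate any fixed $L^2$ function. This proves the second claim.

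For the third, let $d=\int B\delta_v$, so that $|d|\le\|\delta_v\|_2=o_p(1)$. Since $\|\delta_v\|_{C^\beta}\le2L$, Taylor approximation on each cell gives
$$
\|\delta_v-B^\top d\|_2\le CJ^{-\beta/p}\le Cn^{-\beta/(2\alpha)}=o(n^{-1/2}).
$$
It remains to bound $\int(\widehat g_v\bar w_v-f)B^\top d$. By (D.6), this equals
$$
d^\top\Gamma(a_r-a^*)=-d^\top\Gamma\Lambda^ra^*+\sum_{k=1}^rd^\top\Gamma\Lambda^{r-k}\widehat\Gamma^{-1}\xi_k.
$$
The first term is $O_p(\epsilon_n^r)=o_p(n^{-1/2})$, because $r(1-\gamma)>1$.

Each other term has the form $b^\top\xi_k$, where $|b|=O_p(|d|)$ and $b$ depends only on the pilot and fold $0$. Given the folds preceding $k$, this term has mean zero and variance at most
$$
Cn^{-1}(1+|a_{k-1}|_\circ)^2\int(b^\top B)^2f=O_p(|d|^2/n).
$$
It is therefore $o_p(n^{-1/2})$. ∎

*Proof of (a) and (b).* Define
$$
S=\int W\otimes NG,\qquad \tilde S=\int W\otimes\tilde NG,\qquad \tilde c_v=\int\widehat g_v\tilde\ell_vG.
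$$
Polynomials are dense in $L^2$, so Lemma 3 gives $\ker S=\mathcal Z_0$. The map $\tilde S$ vanishes on $\mathcal Z_0$ and converges in probability to $S$.

By (D.5), Lemmas 4 and 5, and Chebyshev's inequality on fold $r+1$,
$$
\|\widehat S-\tilde S\|+|\widehat c_v-\tilde c_v|=O_p\big(n^{-1/2}+|\zeta|+\|\delta\|_2\big)=O_p(n^{-1/4}).
$$
Thresholding at $n^{-1/8}$ therefore retains exactly $\operatorname{rank}S$ singular values, with probability tending to one. It follows that $\widehat S^\dagger\to_pS^\dagger$. Hence $\widehat S^\dagger\tilde S$ converges in probability to the projection onto $\mathcal Z_0^\perp$.

Take the expectation of (3.4) and use (D.5):
$$
\mathbb E\widehat\Phi_v-\psi_v
=\int(\widehat g_v\bar w_v-f)\delta_v
+(\tilde c_v-\widehat c_v\widehat S^\dagger\tilde S)\zeta
+O_p\big(\|\delta\|_2^2+|\zeta|^2\big). \tag{D.7}
$$
The second term is $o_p(1)|\zeta|$, since $\zeta\in\mathcal Z_0^\perp$. Lemmas 4 and 5 now show that (D.7) is $o_p(n^{-1/2})$.

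Put $c_v=\int(f/w_v)\ell_vG$ and
$$
\Phi_v=\mu_v(X)+\frac{R_v}{e_t(X)\pi_v(X)}-c_vS^\dagger\{W(X)\otimes\rho\}.
$$
Assumption 3 gives $\mathbb E[D|\tau(Y)|^2]<\infty$. The convergences established above therefore imply $\mathbb E(\widehat\Phi_v-\Phi_v)^2=o_p(1)$. By (3.2), $\mathbb E[\Phi_v\mid X]=\mu_v(X)$.

Apply Chebyshev's inequality to $\widehat\Phi_v-\Phi_v$ on each evaluation half, conditionally on the other half. Together with (D.7), this proves the expansion in (a). The central limit theorem gives the limiting distribution.

By Markov's inequality, the sample mean of $(\widehat\Phi_v-\Phi_v)^2$ is $o_p(1)$. So the variance estimator is consistent. The lower bound on $\sigma^2$ follows by conditioning on $X$, and its positivity follows from Assumption 4(i).

*Proof of (c).* Here $\mathcal Z_0=\{0\}$ in the limiting model, by Lemma 3. Theorem 1 and (C.2) hold along the sequence, so the same $j$ is selected. Repeat the proof with $\delta=\mu^{(n)}-\tilde\mu$, with $\zeta=z^{(n)}-\tilde z$, and with the functions $f_n,w^{(n)},G_n$ of the $n$th model.

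Weak convergence of the weights and uniform convergence of the means give $\|\tilde NG_n-NG\|_*=o_p(1)$ and $\int W\otimes\tilde NG_n\to_pS$. Thus (D.4) still holds. Since $S$ is injective, so does $\widehat S^\dagger\to_pS^\dagger$.

The rest of Lemma 4, the first and third claims of Lemma 5, and (D.7) use only the common bounds in Assumptions 2 and 3. Hence the score has conditional bias $o_p(n^{-1/2})$ and conditional second moment $O_p(1)$. Chebyshev's inequality completes the proof. ∎

## Appendix E. Proof of Theorem 3

Partition the cube into $J\asymp n^{2p/(2\beta+p)}$ congruent cubes, with an even number along each axis. We perturb only the cells in one half of the cube, chosen so that the other half meets $\mathcal X_0$ in positive measure.

Fix a smooth nonzero bump with values in $[0,1]$ and support inside the open unit cube. Let $\chi_k$ be its rescaling to cell $k$. Put $b=c_0J^{-\beta/p}$ and $\kappa=L^{-2}$. Given signs $\iota_k,\iota'_k$, replace $(\mu_0,\pi_0,\pi_1)$ on cell $k$ by
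$$
\big(\mu_0+b\iota_k\chi_k,\quad (1+\kappa\iota'_k)\pi_0,\quad \pi_1-\kappa\iota'_k\pi_0\big).
$$
Generate the potential outcomes independently of $(T,V)$ given $X$. For small $c_0$, Assumptions 1–3 hold. Assumption 4(i) holds on the unperturbed part of $\mathcal X_0$, and 4(ii) holds for large $n$ by Lemma 1.

Consider two priors, both independent across cells and both making $\iota'_k$ a fair sign. Under the first, $\iota_k=\iota'_k$. Under the second, $\iota_k$ is independent of $\iota'_k$ and has mean $\kappa$.

Reveal the versions and condition on all covariates. Under each prior mixture, the data in different cells are then independent.

A cell containing one observation has the same distribution under both mixtures. Indeed, let $f_0$ be the density of $F_0=\mathcal N(0,\sigma_0^2)$. On $\{T=t,V=0\}$, both subdensities equal
$$
e_t\pi_0\sum_{\pm}\frac{1\pm\kappa}{2}\,f_0(y-\mu_0\mp b\chi_k).
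$$
For all other values of $(T,V)$, both equal the unperturbed subdensity.

For a cell containing $m\ge2$ observations, couple the priors through a common $\iota'_k$. The gates then agree, and the means differ by at most $2b$. By joint convexity, the Kullback–Leibler divergence for this cell is at most $2mb^2/\sigma_0^2$.

The expected number of observations that share a cell with another is at most $Ln^2/J$. The total divergence is therefore at most $Cb^2n^2/J\le C'c_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance between the mixtures by $1/4$.

The perturbation changes the contrast by $-b\sum_k\iota_k\int\chi_kf$, and $\int\chi_kf\asymp1/J$. Its two prior means thus differ by at least a constant multiple of $b$. Its prior standard deviations are $O(b/\sqrt J)$.

For each fixed $h\in L^2$, the change in $\int hw_v$ has prior mean zero and variance $O(1/J)$. So both priors put probability tending to one on neighborhoods of $\vartheta$ that shrink sufficiently slowly.

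Test between the priors by comparing $\widehat\Delta$ with the midpoint of the two prior means. The two error probabilities sum to at least $3/4$. Hence, for a small constant $c_1$, the event $|\widehat\Delta-\Delta|\ge c_1b$ has probability at least $3/8-o(1)$ under one of the mixtures. For large $n$, some model in the shrinking neighborhood gives it probability at least $1/4$. Since $b\asymp n^{-2\beta/(2\beta+p)}$, the theorem follows. ∎

## Appendix F. Proof of Theorem 4

Let $\theta=(\theta_v)_v$, with $\theta_v=(b_v,\sigma_v)$, range over the open set of lists with distinct entries and positive $\sigma_v$. Denote the true list by $\theta^*$, and put
$$
\varphi_v(s,x;\theta)=\exp\{is(1,x^\top)b_v-\sigma_v^2s^2/2\}.
$$
Let $\Psi_n(\theta)$ be the sample mean, and $\Psi(\theta)$ the expectation, of
$$
D\,e^{-|X|^2+i\omega^\top X}\det\big[e^{is_kY},\ \varphi_0(s_k,X;\theta),\dots,\varphi_{M-1}(s_k,X;\theta)\big]_{k=0}^{M}.
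$$
Regard these as functions of $(\omega,s_0,\dots,s_M)$ in $L^2$ of the standard Gaussian measure, viewed as a real Hilbert space. Define $\widehat\theta$ as a minimizer of
$$
n\|\Psi_n(\theta)\|^2+|\theta|^2+\sum_v\sigma_v^{-2}+\sum_{u<v}|\theta_u-\theta_v|^{-2},
$$
and put $\widehat\psi_v=(1,\bar X^\top)\widehat b_v$, where $\bar X$ is the sample mean of the covariates.

*Zeros of $\Psi$.* By uniqueness of Fourier transforms in $\omega$, $\Psi(\theta)=0$ holds exactly when, for almost every $x$, the function $\sum_v\pi_v(x)\varphi_v(\cdot,x;\theta^*)$ and the $M$ functions $\varphi_v(\cdot,x;\theta)$ are linearly dependent. Outside finitely many hyperplanes, distinct entries of $\theta$ and $\theta^*$ give distinct Gaussian laws. Their characteristic functions are linearly independent over the polynomials, by Appendix A. Since all gates are positive, $\Psi(\theta)=0$ holds exactly at the permutations of $\theta^*$.

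*Injectivity of the derivative.* Suppose that the derivative $\dot\Psi$ at $\theta^*$ vanishes in a direction $(\dot b_v,\dot\sigma_v)_v$. By multilinearity of the determinant,
$$
\sum_v\pi_v(x)\big\{is(1,x^\top)\dot b_v-\sigma_v\dot\sigma_vs^2\big\}\varphi_v(s,x;\theta^*)
$$
lies in the span of the $\varphi_v(\cdot,x;\theta^*)$ for almost every $x$. The same independence forces $\dot\sigma_v=0$ and $(1,x^\top)\dot b_v=0$ for almost every $x$ outside finitely many hyperplanes. Condition 3 gives $\dot b_v=0$.

*Linearization.* On compact sets of $\theta$, the summands of $\Psi_n$ and their first two derivatives are bounded in norm, uniformly in the observation. By a finite-net argument, $\Psi_n$ and its first derivative converge uniformly in probability on such sets.

The criterion at $\theta^*$ is $O_p(1)$. So $\widehat\theta$ lies in a fixed compact subset of the parameter space with arbitrarily high probability, and $\|\Psi_n(\widehat\theta)\|=O_p(n^{-1/2})$. The description of the zeros gives consistency after relabeling. Injectivity of $\dot\Psi$ then gives $\widehat\theta-\theta^*=O_p(n^{-1/2})$.

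After division by $n$, the penalty contributes $O_p(1/n)$ to the first-order condition. Therefore
$$
\widehat\theta-\theta^*=-(\dot\Psi^\top\dot\Psi)^{-1}\dot\Psi^\top\Psi_n(\theta^*)+o_p(n^{-1/2}),
$$
where $\dot\Psi^\top$ is the adjoint. Since $\psi_v=(1,\mathbb EX^\top)b_v^*$ and $\mathbb E|X|^2<\infty$, the delta method completes the proof. ∎
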